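# DFP AND BFGS METHODS FOR GENERALIZED EQUATIONS WITH A SINGULAR DERIVATIVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Josephy's theory of quasi-Newton methods applies at strongly regular solutions of generalized equations. At such a solution the derivative being approximated may be singular. We show that the conclusions of the theory then fail for the DFP and BFGS updates, even on convex problems.

For each fixed member of the convex Broyden class other than BFGS, the iterates for a convex quadratic on the unit ball of $R^3$ can converge to a nonsolution. This happens from initial data arbitrarily close to the solution and its derivative.

For a convex quadratic plus a closed convex term, with a strongly regular solution, every well defined BFGS run has error at most $(c/\sqrt k)^k$, where $c$ depends on the run. This bound is sharp up to $c$, and convergence need not be Q-superlinear. If the quadratic is replaced by a $C^\infty$ convex function, convergence need not even be R-superlinear.

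AMS Subject Classification: 90C53, 65K15, 49J53

Key Words: Generalized Equations, Strong Regularity, Convex Broyden Class.

## Significance and Explanation

A constrained problem can have a stable solution because its constraints are curved, although its objective is flat in some directions. Newton's method works well on such problems. This paper shows that the standard positive definite substitutes for the second derivative can behave much worse. On a simple problem in three variables, all but one of them can stall at the wrong point. The exception is BFGS, for which we find the worst-case speed on quadratic objectives and show that it can be lost on other smooth objectives.

## 1. Introduction.

We begin with the problem to be solved. Let $f:R^n\to R$ be smooth and convex, let $F:=\nabla f$, and let $h$ be closed, proper and convex. The minimizers of $\Phi:=f+h$ are the solutions of the generalized equation
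$$0\in F(x)+\partial h(x). \tag{1}$$
When $h$ is the indicator of a closed convex set $C$, this is $0\in F(x)+N_C(x)$.

**Definition 1** (Robinson [14]). Let $x^*$ solve (1), and put $A:=F'(x^*)$. The solution is *strongly regular* if, for $r$ near $0$, the relation $r\in F(x^*)+A(x-x^*)+\partial h(x)$ has exactly one solution in a fixed neighborhood of $x^*$, and this solution is Lipschitz continuous in $r$.

A quasi-Newton method computes $x_{k+1}$ from
$$0\in F(x_k)+B_k(x_{k+1}-x_k)+\partial h(x_{k+1}). \tag{2}$$
For normal cones, Josephy [8] proved two theorems about (2) near a strongly regular solution. Bounded deterioration of $\{B_k\}$ gives local linear convergence, and the Dennis–Moré condition makes convergence Q-superlinear. He names the Broyden, Powell symmetric Broyden and DFP updates as applications. The estimate for DFP that he takes from Broyden, Dennis and Moré [3], however, assumes that $A$ is positive definite. Strong regularity does not imply this.

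We ask how much remains true when $f$ is merely convex. Section 2 describes the updates and earlier work. Section 3 shows that local convergence fails, for a quadratic on a ball, for each fixed member of the convex Broyden class except BFGS. Section 4 finds the worst-case rate of well defined BFGS runs when $f$ is quadratic. Section 5 gives a nonquadratic $f$ for which BFGS is not R-superlinear. Thus no member of the class keeps both of Josephy's conclusions under convexity and strong regularity alone. His two theorems, being conditional, are not contradicted.

## 2. Positive Definite Updates.

Norms are Euclidean or spectral, $e_i$ is a coordinate vector, and $M[x]:=\langle x,Mx\rangle$. Put $s_k:=x_{k+1}-x_k$ and $y_k:=F(x_{k+1})-F(x_k)$. For $\langle y,s\rangle>0$, define
$$\mathrm{BFGS}(B,s,y):=B-\frac{Bss^TB}{B[s]}+\frac{yy^T}{\langle y,s\rangle},$$
$$\mathrm{DFP}(B,s,y):=\Big(I-\frac{ys^T}{\langle y,s\rangle}\Big)B\Big(I-\frac{sy^T}{\langle y,s\rangle}\Big)+\frac{yy^T}{\langle y,s\rangle}.$$
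The convex Broyden class consists of the updates $(1-\phi)\,\mathrm{BFGS}+\phi\,\mathrm{DFP}$ with $0\le\phi\le1$.

**Definition 2.** A *run* with parameter $\phi$ is an infinite sequence $(x_k,B_k)$ generated by (2) and this update, with $B_0$ symmetric positive definite and $\langle y_k,s_k\rangle>0$ for all $k$.

For convex $f$, the last condition says only that $y_k\ne0$. All matrices of a run are positive definite, so (2) determines $x_{k+1}$ uniquely. Convergence is *Q-superlinear* if $\|x_{k+1}-x^*\|/\|x_k-x^*\|\to0$, and *R-superlinear* if $\|x_k-x^*\|^{1/k}\to0$.

Later work weakened Josephy's regularity assumption; see Bonnans [2] and, for the rank-one update, Aragón Artacho et al. [1]. The superlinear theory of proximal quasi-Newton methods in Lee, Sun and Saunders [9] assumes strong convexity of $f$ and the Dennis–Moré condition. The closest positive results known to us are those of Griewank and Toint [6] and Zhong et al. [17]. They allow singular Hessians, but require the approximations to respect the relevant null spaces. Here the method is given no null space.

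Without constraints, Byrd, Nocedal and Yuan [5] proved global convergence on convex problems, with Wolfe line searches, for every $\phi<1$. Nonconvergence of unconstrained DFP is treated in Liu et al. [11]. Theorem 1 below is a local failure on a quadratic, and it holds for every $\phi>0$. Rodomanov and Nesterov [15] and Jin and Mokhtari [7] obtained rates of the form $(c/\sqrt k)^k$ for strongly convex unconstrained problems. Theorems 2 and 3 give this rate, with a matching example in dimension three, for singular quadratics in (1). Liu, Li and Wen [10] construct a BFGS run of Q-order one which is still Q-superlinear. In our setting, Theorem 4 gives a run which is not even R-superlinear.

We will use the following standard facts. The BFGS update satisfies
$$\mathrm{BFGS}(B,s,y)[x]=\min_t B[x-ts]+\langle y,x\rangle^2/\langle y,s\rangle , \tag{3}$$
so it preserves the semidefinite order in $B$. It multiplies the determinant by $\langle y,s\rangle/B[s]$. If $F$ is 1-Lipschitz, then $\|y\|^2\le\langle y,s\rangle$, so the update increases $\|B\|$ by at most one. Relation (2) is equivalent to
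$$r_{k+1}:=y_k-B_ks_k\in\partial\Phi(x_{k+1}). \tag{4}$$

We close this section with a lemma that fits a problem to a prescribed sequence. Interpolation by a maximum of affine functions is a standard device; see [16].

**Lemma 1.** *Suppose $\|F(x)\|\le\|x\|$ for all $x$. Let $\{x_k\}$ satisfy $y_k\neq0$ and $0<\|x_{k+1}\|\le\frac12\|x_k\|$. Generate $B_k$ by BFGS from a positive definite $B_0$, and put $r_{k+1}:=y_k-B_ks_k$. Suppose that $\|B_k\|\le10$ for all $k$ and*
$$\langle r_k,x_k\rangle>\max\{80\|x_k\|^2,\ 4\|r_k\|\,\|x_{k+1}\|\}\qquad(k\ge1). \tag{5}$$
*Then there is a finite, strongly convex $h$ for which $0$ is a strongly regular solution of (1) and $(x_k,B_k)$ is a BFGS run.*

**Proof.** Note that $\|r_{k+1}\|\le11\|s_k\|\le20\|x_k\|$. For $k\ge1$ put
$$b_k:=\langle r_k,x_k\rangle,\qquad p_k:=r_k-F(x_k)-x_k,\qquad l_k(x):=\tfrac12b_k+\langle p_k,x-x_k\rangle .$$
If $\|x\|\le\|x_{k+1}\|$, then (5) gives $l_k(x)\le-\frac14b_k+3\|x_k\|^2<0$. If $j>k$, then
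$$l_j(x_k)=l_j(0)+\langle p_j,x_k\rangle\le21\|x_k\|^2<l_k(x_k).$$
Let $\psi:=\max\{0,\sup_kl_k\}$, which is finite because $\{p_k\}$ is bounded. We have $0\in\partial\psi(0)$ and $p_k\in\partial\psi(x_k)$. Hence $h:=\psi+\frac12\|\cdot\|^2$ satisfies (4), and $0$ solves (1). The solution is strongly regular because $A+\partial h$ is maximal and strongly monotone. ∎

Such examples can also be written with a normal cone. Take $C=\operatorname{epi}h$, use the map $(F(x),1)$, and border each $B_k$ by a zero row and column, which the update preserves. The bordered matrices are only semidefinite. The next section needs no such reformulation.

## 3. Failure of Local Convergence.

Write the points of $R^3$ as $x=(\xi,z)$, with $z=(u,v)$, and consider the problem
$$\text{minimize }\ f(x):=\tfrac12\xi^2+v\quad\text{over }\ C:=\{x\mid\|x\|\le1\}. \tag{6}$$
Its unique solution is $x^*=(0,0,-1)$, and $A=\operatorname{diag}(1,0,0)$. For small $r$, the unique solution of $r\in F(x)+N_C(x)$ is $x=(A+\lambda I)^{-1}(r-e_3)$. Here $\lambda$, near $1$, is determined smoothly by $\|x\|=1$, by the implicit function theorem. Thus $x^*$ is strongly regular.

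**Theorem 1.** *Fix $\phi\in(0,1]$. Every neighborhood of $(x^*,A)$ contains the initial pair of a run for (6), with parameter $\phi$, whose iterates converge to a point other than $x^*$. Each $x_{k+1}$ minimizes $f$ on the feasible part of the ray from $x_k$ in the direction $s_k$.*

The idea is to continue the iteration through steps with $y_k=0$. After such a step, $\xi$ stays fixed forever. A nested interval argument then yields a true run in which $\xi$ always moves away from zero.

**Proof.** Fix $0<\varepsilon\le\phi^2/128$ and $0<\sigma\le\frac14$, both as small as desired. Let $e:=(0,1)$.

*Step 1: the extended iteration.* A *state* is a tuple $(x,a,d,D)$ with
$$\|x\|=1,\quad f(x)\le-\tfrac78,\quad a\in R,\quad 0\ne d\in R^2,\quad 0\prec D\preceq\varepsilon I .$$
When $a\ne0$, it represents the point $x$ and the positive definite matrix $B$ given by
$$B[(\alpha,\zeta)]=\alpha^2+D[\zeta-(\alpha/a)d]. \tag{7}$$
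Write the next point as $x_+=(\xi+a\tau,z_+)$, and put
$$a_+:=a\tau,\qquad d_+:=z_+-z,\qquad p:=d_+-\tau d .$$
Subproblem (2) becomes
$$\text{minimize }\ f(x_+)+\tfrac12D[p]\quad\text{over }(\tau,z_+)\text{ with }\|x_+\|\le1. \tag{8}$$
If $a_+\ne0$, the updated matrix $B_+$ has lower right block
$$D_+=D-(1-\phi)\frac{Dpp^TD}{a_+^2+D[p]},\qquad \phi D\preceq D_+\preceq D. \tag{9}$$
The symmetric matrix $B_+-A$ annihilates $(a_+,d_+)$, so it is determined by this block. Thus $B_+$ has the form (7), with data $(a_+,d_+,D_+)$.

We use (8) and (9) also when $a=0$ or $a_+=0$. Problem (8) is convex, coercive on its feasible set, and strictly feasible. A minimizer satisfies, for some $\lambda\ge0$,
$$e+Dp+\lambda z_+=0,\qquad (1+\lambda)a\xi_+=\langle d,Dp\rangle . \tag{10}$$
Comparison with $(\tau,z_+)=(0,z)$ gives
$$f(x_+)+\tfrac12D[p]\le f(x). \tag{11}$$
Since $f\ge-1$ on $C$, it follows that $\|Dp\|\le\frac12$. Hence $\lambda\ge\frac12$ and $\|x_+\|=1$. The Lagrangian is then strictly convex in $(\tau,z_+)$, so the minimizer is unique. By uniqueness, local boundedness and strict feasibility, it depends continuously on the state.

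Call the step *regular* if $d_+\ne0$ and $a_+^2+D[p]>0$. This is an open condition, and a regular step produces a new state continuously. A step with $a>0$, $\xi>0$ and $\tau\ge0$ is regular. Indeed, if $\tau>0$, then $\xi$ increases and (11) forces $v$ to decrease. If $\tau=0$, then $d_+=p$, and $p\neq0$ by (10).

Suppose that $\xi_+\ge\xi>0$, and let $R:=\sqrt{1-\xi^2}$. Then $f(x_+)\ge\frac12\xi^2-R$, so
$$\tfrac12D[p]\le R+v=u^2/(R-v)\le u^2 .$$
By (10),
$$|u_+|\le2\|Dp\|\le\sqrt{8\varepsilon}\,|u|\le\tfrac14\phi|u|. \tag{12}$$

*Step 2: the initial data.* For $0\le t\le\sigma$, start from
$$x_0=(t,\sigma,-\sqrt{1-t^2-\sigma^2}),\qquad a=1,\qquad d=(-1,0),\qquad D=\varepsilon I .$$
Then $\|B_0-A\|=2\varepsilon$. Let $\tau_k(t)$ be the value of $\tau$ at step $k$, so that $\xi_{k+1}-\xi_k=\tau_0\cdots\tau_k$. For $t>0$, let $N(t)$ be the first $k$ with $\tau_k(t)\le0$, or $\infty$ if there is none. Call $t$ *critical of order $k$* if $N(t)=k$ and $\tau_k(t)=0$.

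At the first step, (10) gives
$$\sigma+t=\xi_1\big[1+(1+\lambda)(\lambda^{-1}+\varepsilon^{-1})\big].$$
Hence $\tau_0(0)>0>\tau_0(\sigma)$. The first zero $t_0$ of $\tau_0$ is therefore critical of order $0$.

*Step 3: after a critical step, every step is regular and has $\tau>0$.* Let $t$ be critical of order $k$. The points $z_k\ne z_{k+1}$ lie on the same circle, of radius $R$.

We first show that $u_{k+1}\ne0$. Otherwise $p=d_+=(-u_k,-R-v_k)$ with $u_k\ne0$, and the first component of $Dp$ vanishes by (10). Since $\varepsilon\phi^kI\preceq D\preceq\varepsilon I$, this gives
$$\phi^k|u_k|\le R+v_k\le u_k^2 .$$
But $|u_k|\le\sigma(\phi/4)^k$ by (12), a contradiction.

For the rest of this step, renumber so that the critical step is step $0$, and step $j$ leads from $z_{j-1}$ to $z_j$. Denote its data by $d_j:=z_j-z_{j-1}$, $p_j$, $\tau_j$ and $\lambda_j$, and the matrix it uses by $D_j$. All later steps have $a=0$, so $\xi$ is constant and
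$$z_j=R(\sin\theta_j,-\cos\theta_j),\qquad|\theta_j|<\pi/2 .$$
By (12), $|\theta_j|\le|\theta_{j-1}|/4$. Reflecting $u$ if necessary, assume $\theta_0>0$.

Let $j\ge1$, and suppose $\theta_{j-1}>0$. Minimization over $\tau$ turns the penalty in (8) into a positive multiple of the squared distance from the line through $z_{j-2}$ and $z_{j-1}$. Thus $\theta_j$ minimizes $-R\cos\theta+c\,l(\theta)^2$, where $c>0$ and
$$l(\theta):=\cos(\theta-\psi)-\cos(\theta_{j-1}-\psi),\qquad\psi:=\tfrac12(\theta_{j-1}+\theta_{j-2}).$$
Since $|\psi|>\theta_{j-1}$, the derivative $l'$ has no zero on $[-\theta_{j-1},\theta_{j-1}]$. Also, $l$ vanishes at the right endpoint. Therefore
$$R\sin\theta_j=-2c\,l(\theta_j)l'(\theta_j)>0 .$$
Three distinct points of a circle are not collinear, so $p_j\ne0$. By induction, all steps are regular and $\theta_0>\theta_1>\dots>0$.

Put $q_i:=D_ip_i=-e-\lambda_iz_i$. For $0\le i<j$, monotonicity of the angles gives $\langle e,d_j\rangle<0$ and $\langle z_i,d_j\rangle<0$. Hence
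$$\langle q_i,d_j\rangle>0\qquad(0\le i<j). \tag{13}$$
For $j\ge1$, put $w_j:=D_jd_{j-1}$. The second equation in (10) gives $\langle q_j,d_{j-1}\rangle=0$. Together with (9) and $p_0=d_0$, this yields
$$w_1=\phi q_0,\qquad w_{j+1}=\phi q_j+\tau_jw_j,\qquad \tau_jD_j[d_{j-1}]=\langle w_j,d_j\rangle .$$
By induction and (13), $w_j$ is a positive combination of $q_0,\dots,q_{j-1}$, and $\tau_j>0$.

*Step 4: choice of $t$.* Let $t^*$ be critical of order $k$. By Step 3 and continuity,
$$N(t)\to\infty\quad\text{as }t\to t^*\text{ within the set }\{N>k\}. \tag{14}$$
Suppose that $N$ is finite on $(0,\sigma]$. We construct half-open intervals $J_i$ such that $N>k_i$ on $J_i$ and the excluded endpoint is critical of order $k_i$. Start with $J_0=[t_0/2,t_0)$ and $k_0=0$.

Given $J_i$, let $k_{i+1}:=\min_{J_i}N>k_i$. The function $\tau_{k_{i+1}}$ is continuous on $J_i$ and nonpositive somewhere. By (14), it is positive near the excluded endpoint. Let $t'$ be its zero nearest that endpoint. Let $J_{i+1}$ extend from $t'$, excluded, halfway to that endpoint. Then $J_{i+1}$ has the required properties, and its closure lies in $J_i$. The intervals have a common point, at which $N=\infty$. This is a contradiction.

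Thus $N(t)=\infty$ for some $t>0$. For this $t$ we have $\langle y_k,s_k\rangle=(\xi_{k+1}-\xi_k)^2>0$, so the sequence is a run. The $\xi_k$ increase to a limit $\bar\xi>0$, and $u_k\to0$ by (12). Hence
$$x_k\to(\bar\xi,0,-\sqrt{1-\bar\xi^2})\ne x^* .$$
Finally, (2) and (7) give $\langle F(x_{k+1}),s_k\rangle\le-(B_k-A)[s_k]\le0$. So $f$ decreases along the segment from $x_k$ to $x_{k+1}$, at whose end the ray leaves the ball. ∎

## 4. R-Superlinear Convergence for Quadratics.

We now show that $\phi=0$ is a true exception. The proof uses the trace argument of Powell [13] and a variant of the determinant argument of Byrd and Nocedal [4]. The usual potential is unavailable when $A$ is singular, so we shift the determinant by an amount that depends on the number of steps.

**Theorem 2.** *Let $f$ be a convex quadratic, let $h$ be closed, proper and convex, and let $x^*$ be a strongly regular solution of (1). For every BFGS run there is a constant $c$, depending on the problem and the run, such that*
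$$\|x_k-x^*\|\le(c/\sqrt k)^k\qquad(k\ge1).$$

**Proof.** Since a run exists, $A\ne0$. Scale $f$, $h$ and the $B_k$ so that $\|A\|=1$. Put $u_k:=s_k/\|s_k\|$.

*Step 1: comparison matrices.* Choose $\theta\in(0,1]$ with $\theta A\preceq B_0$. Generate $L_k$ from $L_0:=\theta A$, and $U_k$ from $U_0:=B_0+A$, by BFGS with the pairs $(u_k,Au_k)$. These updates fix $A$, so (3) gives
$$L_k\preceq A\preceq U_k,\qquad L_k\preceq B_k\preceq U_k .$$
Put $l_k:=L_k[u_k]$, $a_k:=A[u_k]$ and $m_k:=U_k[u_k]$. Each $L_k$ has the same kernel as $A$. Its determinant on the range of $A$ is multiplied by $a_k/l_k$ at step $k$. Hence $\prod_k a_k/l_k\le\theta^{-n}$, and
$$\sum_k(1-l_k/a_k)<\infty . \tag{15}$$

*Step 2: linear convergence.* The map $S:=(\partial\Phi)^{-1}$ has convex values. By strong regularity it is therefore single-valued and $\kappa$-Lipschitz near $0$, for some $\kappa>0$. Let $\Delta_k:=\Phi(x_k)-\Phi(x^*)$. For large $k$, (15) gives $B_k[s_k]\ge\frac23A[s_k]$. Then (2) gives
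$$\Delta_k-\Delta_{k+1}\ge B_k[s_k]-\tfrac12A[s_k]\ge\tfrac14B_k[s_k].$$
In particular, $B_k[s_k]\to0$. Taking traces in the update, we find
$$\sum_{k<K}\|B_ks_k\|^2/B_k[s_k]\le\operatorname{tr}B_0+K .$$
For large $K$, at least half of these terms are at most $4$. At each such large index, $\|r_{k+1}\|^2\le16B_k[s_k]$, and so
$$\Delta_{k+1}\le\langle r_{k+1},x_{k+1}-x^*\rangle\le\kappa\|r_{k+1}\|^2\le64\kappa(\Delta_k-\Delta_{k+1}).$$
Thus $\Delta_k$ and $B_k[s_k]$ tend to zero geometrically. Since $\|B_k\|\le\|B_0\|+k$, the whole sequence $r_k$ tends to $0$, and $x_k=S(r_k)\to x^*$.

*Step 3: ratios of steps.* Near $0$, $S$ is the $\kappa$-Lipschitz gradient of the convex conjugate of $\Phi$. Hence
$$\|S(r)-S(r')\|^2\le\kappa\langle r-r',S(r)-S(r')\rangle$$
for small $r,r'$. (The usual proof, in [12, Theorem 2.1.5], uses only points within $\|r-r'\|$ of $r$ or $r'$.) For large $k$ this gives
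$$\kappa^{-1}\|s_{k+1}\|^2\le\langle(B_k-A)s_k,s_{k+1}\rangle+(a_{k+1}-l_{k+1})\|s_{k+1}\|^2 .$$
Put $Q_k:=U_k-L_k$, so that $-Q_k\preceq B_k-A\preceq Q_k$. By (15), for large $k$,
$$\|s_{k+1}\|\le2\kappa g_k\|s_k\|,\qquad g_k:=\big(Q_k[u_k]\,Q_k[u_{k+1}]\big)^{1/2}. \tag{16}$$
Discarding finitely many steps only changes $c$, so assume that (16) holds for all $k$.

Let $w_k:=Q_k[u_k]/m_k=1-l_k/m_k$. For a unit vector $x$, put $\alpha:=\langle L_ku_k,x\rangle$ and $\beta:=\langle Q_ku_k,x\rangle$. Then $\alpha^2\le m_k$ and $\beta^2\le w_km_kQ_k[x]$, so
$$Q_k[x]-Q_{k+1}[x]=\frac{(\alpha+\beta)^2}{m_k}-\frac{\alpha^2}{l_k}\le2\sqrt{w_kQ_k[x]}+w_kQ_k[x].$$
If $w_k\le\frac14$, it follows that $Q_k[x]\le2Q_{k+1}[x]+8w_k$. In that case also $Q_k[u_k]\le2w_k$. Therefore
$$g_k\le4(w_k+w_{k+1})\qquad\text{if }w_k,w_{k+1}\le\tfrac14 . \tag{17}$$

*Step 4: a shifted determinant.* Let $\delta>0$ and $H:=(U_k+\delta I)^{-1}$. Dropping the index $k$ on the right, the rank-two determinant formula reads
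$$\pi_k:=\frac{\det(U_{k+1}+\delta I)}{\det(U_k+\delta I)}=\Big(1-\frac{H[Uu]}m\Big)\Big(1+\frac{H[Au]}a\Big)+\frac{\langle Uu,HAu\rangle^2}{ma}.$$
Since $UH=I-\delta H$ and $A\preceq U$, we have
$$0\le m-H[Uu]\le\delta,\qquad H[Au]\le a,\qquad|\langle Uu,HAu\rangle|\le a+\sqrt{\delta a}.$$
Hence $\pi_k\le(\sqrt{a_k}+2\sqrt\delta)^2/m_k$. Omitting the negative term of the update shows also that $\pi_k\le2$.

Fix a large $K$, and put $\epsilon:=e^{-4\sqrt K}$ and $\delta:=\epsilon^2$. Call an index $k\le K$ *flat* if $m_k<\epsilon$, and let $N$ be the number of flat indices. For the other indices,
$$\log\pi_k\le2\big(\sqrt{a_k/m_k}-1\big)+4\sqrt\epsilon\le-(1-a_k/m_k)+4\sqrt\epsilon .$$
We sum over $k\le K$, using $\det(U_{K+1}+\delta I)\ge\delta^n$, the inequality $w_k\le(1-a_k/m_k)+(1-l_k/a_k)$, and (15). The result is
$$W:=\sum_{k\le K\text{ not flat}}w_k\le c_1(\sqrt K+N).$$
Here and below, the constants $c_i$ do not depend on $K$.

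*Step 5: the product.* Call $k<K$ *bad* if one of the indices $k,k+1$ is flat or has $w>\frac14$. The number $b$ of bad indices satisfies $b\le2N+8W\le c_2(\sqrt K+N)$. Apply the arithmetic–geometric mean inequality to the $g_k$, with each bad factor replaced by $1$. By (17),
$$\prod_{k\text{ not bad}}g_k\le\Big(\frac{8W+b}K\Big)^K\le\Big(\frac{c_3}{\sqrt K}\Big)^Ke^{N\sqrt K}.$$
For large $K$, all $k\le K$ satisfy $\|Q_k\|\le2K$. Thus every bad factor is at most $2K$. At least $N-1$ of them belong to flat indices, and these are at most $2Ke^{-2\sqrt K}$. Since $(2K)^{c_2}\le e^{\sqrt K}$ for large $K$,
$$\prod_{k\text{ bad}}g_k\le e^{K+N\sqrt K}\,e^{-2(N-1)\sqrt K}.$$
The terms containing $N$ cancel when the two bounds are multiplied. By (16), $\|s_K\|\le(c_4/\sqrt K)^K$. Summing the tail of the steps completes the proof. ∎

The next theorem shows that this rate cannot be improved, and that Q-superlinear convergence cannot be added to the conclusion. From now on we write $x=(z,b)\in R^2\times R$, and $A=\operatorname{diag}(1,1,0)$.

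**Theorem 3.** *Let $f(z,b)=\frac12\|z\|^2$ and $\varepsilon>0$. For each of the two properties below, there are a finite strongly convex $h$, with strongly regular solution $0$, and a BFGS run having that property, such that $\|x_0\|<\varepsilon$ and $\|B_k-A\|<\varepsilon$ for all $k$.*

*(a) For some $c>0$, $\|x_k\|\ge(c/\sqrt k)^k$ for all $k\ge1$.*

*(b) The convergence is not Q-superlinear.*

**Proof.** Fix a small $\omega\in(0,\frac12]$. We use matrices $B_k=A+v_kv_k^T$, where $v_k=d_k(T_k,1)$, $T_k\in R^2$, $d_0=\omega$ and $\|T_0\|=1$. Given any $T_{k+1}\ne T_k$, put
$$a_k:=\frac{T_k-T_{k+1}}{\|T_k-T_{k+1}\|},\qquad n_k:=(a_k,-\langle T_{k+1},a_k\rangle),\qquad\zeta_k:=\langle v_k,n_k\rangle=d_k\|T_k-T_{k+1}\| .$$
By direct substitution, a BFGS update along $n_k$ replaces $v_k$ by $(v_k-\zeta_kAn_k)/\sqrt{1+\zeta_k^2}$. This equals $d_{k+1}(T_{k+1},1)$, with $d_{k+1}=d_k/\sqrt{1+\zeta_k^2}$. We may therefore prescribe the $T_k$. We do so in blocks, each starting with $\rho_k:=d_k\|T_k\|$ equal to $\omega$.

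A block with parameter $m$ begins with $m$ *turns*. A turn rotates $T_k$ through the acute angle $\theta$ with $\sin^2\theta=1/(4m)$, and multiplies it by $\cos\theta$. Then $a_k\perp T_{k+1}$, $\|n_k\|=1$, $\zeta_k=\rho_k\sin\theta$, and
$$\rho_k\cos^2\theta\le\rho_{k+1}\le\rho_k\cos\theta .$$
After the turns, $\frac34\omega\le\rho\le e^{-1/8}\omega$. The block ends with a *stretch* $T_{k+1}=(1+\mu)T_k$, which changes $\rho$ to $(1+\mu)\rho/\sqrt{1+\mu^2\rho^2}$. By continuity, some $\mu\in[\frac18,1]$ restores the value $\omega$. Throughout, $\|v_k\|^2\le2\omega^2$. Through the end of block $i$, $\|T_k\|\le2^i$.

Put $u_k:=n_k/\|n_k\|$ and $\sigma_k:=\langle v_k,u_k\rangle\in(0,1]$. Then
$$\sigma_k\ge\frac{\omega}{3\sqrt m}\ \text{ for a turn},\qquad\sigma_k\ge2^{-i-5}\omega\ \text{ for the stretch of block }i. \tag{18}$$
Moreover,
$$\langle T_k-T_{k+2},a_{k+1}\rangle\ge\tfrac12\|T_{k+1}-T_{k+2}\| .$$
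If step $k$ is a turn, this holds because $\langle a_k,a_{k+1}\rangle\ge0$. If step $k$ is a stretch, the left side equals $\|T_{k+1}-T_{k+2}\|/(1+\mu)$. Since $d_k\ge d_{k+1}$, we obtain $\langle v_k,u_{k+1}\rangle\ge\frac12\sigma_{k+1}$.

Let $s_k$ point along $u_k$, with $\|s_0\|$ small and
$$\|s_{k+1}\|=10^{-3}\sigma_k\sigma_{k+1}\|s_k\|,\qquad x_k:=-\sum_{j\ge k}s_j .$$
Then $\frac12\|s_k\|\le\|x_k\|\le2\|s_k\|$ and $r_k=-\sigma_{k-1}\|s_{k-1}\|v_{k-1}$. Consequently
$$-\langle r_k,s_k\rangle\ge500\|s_k\|^2,\qquad\|r_k\|\,\|x_{k+1}\|\le2\|s_k\|^2 .$$
So $\langle r_k,x_k\rangle\ge498\|s_k\|^2$. Thus (5) holds, and Lemma 1 supplies $h$.

For (a), take $m=i$ in block $i$. The steps $0,\dots,K$ lie in the first $M\le2\sqrt K$ blocks. By (18),
$$\|s_K\|\ge\|s_0\|\,10^{-3K}\prod_{k\le K}\sigma_k^2\ge\|s_0\|\,10^{-3K}\Big(\frac{\omega^2}{9M}\Big)^{K+1}2^{-M^2-11M},$$
which proves (a). For (b), take $m=2$ in every block. Then $\|s_{k+1}\|/\|s_k\|\ge10^{-3}\omega^2/18$ infinitely often. ∎

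## 5. A Nonquadratic Example.

The proof of Theorem 2 uses the constancy of the Hessian to obtain the lower comparison matrices $L_k$. We show that smoothness and convexity cannot take its place.

Choose an even $C^\infty$ function $g$ with $0\le g''(b)\le\min\{1,|b|\}$, such that for $b>0$ the function $g''$ vanishes exactly on the intervals
$$I_j:=\big[\,1/(2j+1)!,\ 1/(2j)!\,\big],\qquad j\ge1 .$$
A sum of bump functions with rapidly decreasing coefficients provides $g''$. Then $g'(0)=0$, and $g'(b)>0$ for $b>0$. Put
$$f(z,b):=\tfrac12\|z\|^2+g(b).$$
Its gradient is 1-Lipschitz and vanishes at $0$.

**Theorem 4.** *For this $f$ there are a finite strongly convex $h$, with strongly regular solution $0$, and a BFGS run such that*
$$\|x_{k+1}\|\le\tfrac12\|x_k\|,\qquad\|B_k\|\le10,\qquad\liminf_k\|B_k-A\|=0,\qquad\limsup_k\|x_k\|^{1/k}>0 .$$
*Thus, on one fixed problem, R-superlinear convergence fails from initial pairs arbitrarily close to $(0,A)$.*

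**Proof.** Given nonzero points $x_0,\dots,x_m$, set $x_{m+1}:=0$ provisionally, and generate $B_k$ and $r_k$ from $B_0=I$. Call $\bar B:=B_{m+1}$ and $\bar r:=r_{m+1}$ the *terminal* data. Call the string *admissible* if

- $y_k\ne0$, $\|x_{k+1}\|<\frac12\|x_k\|$ and $\|B_{k+1}\|<10$ for $0\le k\le m$;
- (5) holds for $1\le k\le m$;
- $\bar r\ne0$.

These conditions persist when the provisional $0$ is replaced by a sufficiently small point. The string consisting of $x_0=\frac12e_3$ is admissible, with $\|\bar B\|\le1$.

Let $\gamma>0$ be a small absolute constant, fixed in Step 3. Let $0<\eta<1$, and let an admissible string with $\|\bar B\|<6$ be given. We will extend it to another such string, so that $\|B_k-A\|<\eta$ at one of the new points and the last point satisfies $\|x_m\|\ge(\gamma/2)^m$. Repeating this with $\eta\to0$ and applying Lemma 1 proves the theorem. The last assertion follows by taking tails of the run.

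*Step 1: bringing the matrix near $A$.* Let $u$ be a unit vector with $\langle\bar r,u\rangle>0$, $\langle\bar Be_3,u\rangle\ne0$ and $Au\ne0$. Up to sign, such vectors are dense in the sphere. Append the point $\omega u$, and let $\omega\downarrow0$. The residual at this point tends to $\bar r$, so (5) holds there. The new terminal matrix tends to $\mathrm{BFGS}(\bar B,u,Au)$. The new terminal residual is $\omega(\bar B-A)u+o(\omega)$, whose third component is nonzero.

Do this three times. The matrix norms stay below $9$. First take $u$ near $\pm e_3$. By the secant equation, the new terminal matrix $B'$ has $B'_{33}$ as small as we wish. Then take $u$ near $\pm e_1$, and then near $\pm e_2$. Exact updates along $e_1$ and $e_2$ would produce $\operatorname{diag}(1,1,\beta)$ with $0<\beta\le B'_{33}$. We thus reach an admissible string with $\|\bar B-A\|<\eta$ and $\bar r_3\ne0$. By the symmetry $b\mapsto-b$, we may assume $\bar r_3>0$.

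*Step 2: creating and moving a null vector.* Let $[t',t]$ be one of the intervals $I_j$. Append the points
$$P:=(\epsilon,\rho,t),\qquad Q:=(0,\rho,t'),\qquad X_0:=(\rho,\rho,-\rho).$$
Subscripts $P$ and $Q$ denote the matrix and residual at those points. In the step from $P$ to $Q$ we have $y=-\epsilon e_1$. Hence $yy^T/\langle y,s\rangle=e_1e_1^T$ for every $\epsilon\ne0$. Until Step 4 we set $\epsilon=0$ and keep this term in the update.

We have $r_Q=(t-t')B_Pe_3$. With $\rho=0$ and $j\to\infty$,
$$\langle r_P,P\rangle\sim t\,\bar r_3,\qquad\langle r_Q,Q\rangle\sim t\,t'\bar B_{33}.$$
Since $t\to0$ and $t'/t\to0$, we can fix $j$ so that (5) holds at $P$ and $Q$, and $\|B_P-A\|<\eta$. This remains true for all small $\rho>0$.

By (3), the kernel of $B_Q$ is spanned by $e_3$. Formula (3) also gives the following rule. If a semidefinite matrix has kernel spanned by $n$, if $s$ is not parallel to $n$, and if $\langle y,s\rangle>0$, then the updated matrix has the one-dimensional kernel
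$$\operatorname{span}\{n,s\}\cap y^\perp . \tag{19}$$
The step from $Q$ to $X_0$ has $s=(\rho,0,-\rho-t')$ and $y=(\rho,0,-\chi)$, where $\chi:=g'(\rho)+g'(t')$. So the matrix $M_0$ at $X_0$ has kernel spanned by $(\chi,0,\rho)$, and $\|M_0\|<4$. The residual at $X_0$ is
$$y-\rho B_Qe_1\to-g'(t')e_3\qquad(\rho\to0). \tag{20}$$

The plane $\Pi:=\operatorname{span}\{(\chi,0,\rho),X_0\}$ is the graph of a function $b=\langle l,z\rangle$, and $l\to(0,-1)$ as $\rho\to0$. For small $\rho$, its normal $\nu:=(-l,1)$ has $\|\nu\|\le2$, and $\|z\|\le\|x\|\le2\|z\|$ on $\Pi$.

*Step 3: a slow spiral.* Let $z_0:=(\rho,\rho)$. Obtain $z_{i+1}$ by rotating $z_i$ through $3\pi/4$ and multiplying by $\gamma$. Let $X_i$ be the point of $\Pi$ above $z_i$, and append $X_1,X_2,\dots$. In this step, $M_i$ denotes the matrix at $X_i$, and $s_i,y_i$ refer to the step from $X_i$ to $X_{i+1}$. Take $\rho\le\gamma$. With absolute implied constants,
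$$s_i=-X_i+O(\gamma\|z_i\|),\qquad y_i=(-z_i,0)+O(\gamma\|z_i\|). \tag{21}$$

We claim that the kernel of $M_i$ is spanned by a unit vector $n_i\in\Pi$ with
$$n_i=X_{i+1}/\|X_{i+1}\|+O(\gamma). \tag{22}$$
For $i=0$ this holds without error, since $z_1$ is parallel to $(1,0)$. If it holds for $i$ and $\gamma$ is small, then $s_i$ is not parallel to $n_i$. By (19), the next kernel is $\Pi\cap y_i^\perp$. Since $z_{i+2}\perp z_i$, (21) gives (22) for $i+1$. The errors do not accumulate, because this kernel depends only on $\Pi$ and $y_i$.

Next we bound the matrices. An update increases the $(3,3)$ entry by at most $\langle y,e_3\rangle^2/\langle y,s\rangle$, which is at most the maximum of $g''$ along the step. This entry is zero at $Q$, so afterwards it is at most $2\|Q\|\le1$. The matrix $M_i-M_is_is_i^TM_i/M_i[s_i]$ is semidefinite and annihilates $\Pi$. It is therefore $\beta\nu\nu^T$, with $0\le\beta\le1$. Hence $\|M_{i+1}\|\le5$.

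By (21) and (22), the residual $r$ at $X_{i+1}$ satisfies
$$\langle r,X_{i+1}\rangle=\langle y_i,X_{i+1}\rangle-\langle s_i,M_iX_{i+1}\rangle=\big(2^{-1/2}+O(\gamma)\big)\|z_i\|\,\|z_{i+1}\| .$$
Both $\|X_{i+1}\|^2$ and $\|r\|\,\|X_{i+2}\|$ are $O(\gamma)\|z_i\|\,\|z_{i+1}\|$. So (5) holds at every $X_{i+1}$, once $\gamma$ is a sufficiently small absolute constant. By (20), it also holds at $X_0$ for small $\rho$. Fix such a $\rho$.

Stop at $X_J$. Since $\|X_J\|\ge\rho\gamma^J$, we can take $J$ so large that $\|X_J\|\ge(\gamma/2)^m$, where $m\ge J$ is the index of $X_J$ in the string. The provisional step from $X_J$ to $0$ also satisfies (21), so the terminal matrix has norm at most $5$. The terminal residual is nonzero, because its inner product with $n_J$ is $-\langle F(X_J),n_J\rangle>0$.

*Step 4: restoring positive definiteness.* The string is finite. At $\epsilon=0$, all denominators in its updates are positive, apart from the one in the constant term $e_1e_1^T$. All matrices and residuals are therefore continuous in $\epsilon$ at $0$. For small $\epsilon\ne0$, all strict inequalities persist, every $y_k$ is nonzero, and the matrices are the true, positive definite BFGS matrices. The resulting string is admissible and has $\|\bar B\|<6$. This is the required extension. ∎

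Theorems 1, 3 and 4 are worst-case statements. We do not determine whether these failures can occur on sets of initial data of positive measure.
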